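# On the time to equilibrium of the simulated annealing algorithm in the presence of a convex penalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the time that the annealing chain (the lazy single-flip Metropolis chain) needs to reach equilibrium on a 0/1 program with $n$ variables, when the constraints are replaced by an arbitrary convex penalty. For every linear cost and every value of the control parameter, the relaxation time is at most $n^{C(1+\Gamma)}$. Here $C$ is an absolute constant and $\Gamma$ is a hereditary discrepancy of the penalty, measured in units of the control parameter. If the constraint matrix has rank $m$, and the second differences of the penalty along single variables are at most $\varepsilon$ in these units, then $\Gamma\le\min(2m\varepsilon,n\varepsilon^2)$. For $\varepsilon\le1$ the resulting bound is attained up to a logarithmic factor in the exponent. Polynomially beyond the corresponding threshold no efficient sampler exists, unless NP = RP. As an application, annealing samples feasible solutions almost uniformly in $n^{O(1+nD/T)}$ transitions whenever the matrix has hereditary discrepancy at most $D$ and some solution has slack $T$ in every constraint.

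## 1 Introduction

Constraints that obstruct a simple neighbourhood structure are commonly moved into the cost function, with a weight that grows as the control parameter decreases. Schuur [21] formalized this practice, taking 0/1 programming as his first example. He proved that the equilibrium distribution concentrates on the optimal feasible solutions. This describes the algorithm only if equilibrium is actually reached, and his paper closes with the difficulty of designing a cooling schedule in the penalized case.

The convergence theorems of Hajek [15] and, for growing penalties, of Ohlmann, Bean and Henderson [19] concern a fixed instance as time tends to infinity. They do not say when chains of polynomial length suffice.

Polynomial bounds are known in several situations.

- Convex energies can be sampled on a sufficiently fine grid [4], but the 0/1 cube cannot be refined.
- Conditions on the operator norm of the interactions [2], [11] do not exploit convexity. In general they require second differences of order $1/n$.
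- For quadratic energies, Mikulincer and Sohn [17] obtain nearly linear mixing with one weak constraint, and Guo, Spielman and Zhang [14] give a one-sided spectral criterion. Barvinok [7] approximates the partition function of sparse systems in quasi-polynomial time.
- Morris and Sinclair [18] prove rapid mixing on the solutions of a fixed number of knapsack constraints.

In this paper we treat all convex penalties, smooth or not, with any number of constraints of any signs. The idea of splitting the difference of two configurations into balanced parts is taken from [18]. There the balanced splittings must be almost uniformly distributed, which need not be possible when there are many constraints. We show that their mere existence suffices.

Section 2 fixes the notation, and section 3 introduces the discrepancy of a penalization and states the main theorem. Section 4 contains the principal tool, an entropy inequality for midpoints in the cube. From it we derive a variance bound in section 5 and the main theorem in section 6. Section 7 deals with the production of feasible solutions and section 8 with lower bounds. Some consequences for cooling schedules are collected in section 9.

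## 2 The annealing chain

Let $n\ge2$ and consider the program

$$\text{minimize } f(x)=w^Tx\quad\text{subject to}\quad Ax\ge b,\quad x\in\{0,1\}^n, \tag{2.1}$$

with feasible set $\mathcal S$. Following [21], a parameter dependent penalization is a family of functions $\overline f_c$ on $\{0,1\}^n$, $c>0$, which equal $f$ on $\mathcal S$ and tend to infinity off $\mathcal S$ as $c\downarrow0$. We call it *convex* if each $\overline f_c$ is the restriction of a real valued convex function on $[0,1]^n$. With $y=b-Ax$ and $y_{max}=\max_iy_i$, examples are

$$f(x)+\frac1c\sum_i\gamma_i\,y_i^+,\qquad f(x)+\frac1c\sum_i\gamma_i\,(y_i^+)^2,\qquad f(x)+\frac\gamma c\,y_{max}^+ , \tag{2.2}$$

with positive weights. We refer to the first as a *weighted sum of violations*.

Fix $c$ and write $V=\overline f_c/c$. In each transition the chain stays put with probability $1/2$. Otherwise it proposes to change a uniformly chosen variable, and accepts the new configuration $x'$ with probability $\min(1,e^{V(x)-V(x')})$. Its equilibrium distribution $q(x)$ is proportional to $e^{-V(x)}$. The relaxation time $\tau$ is the least number such that

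$$\operatorname{Var}_q\varphi\le\frac{\tau}{2n}\sum_{\{x,x'\}}\min(q(x),q(x'))\,(\varphi(x)-\varphi(x'))^2 \tag{2.3}$$

for all functions $\varphi$, the sum being over the edges of the cube. From any initial configuration, the chain is within total variation distance $\delta$ of $q$ after

$$\lceil\tau\,(n+\max V-\min V+\ln(1/\delta))\rceil \tag{2.4}$$

transitions [16, chapter 12].

Throughout, $H$ denotes entropy with natural logarithms. A *face* is obtained from the cube by fixing some of the variables.

## 3 The discrepancy of a penalization

A *colouring* of $F\subset\{1,\dots,n\}$ is a vector $\chi\in\{-1,0,1\}^n$ with support $F$. Let $V$ be convex on $[0,1]^n$. For $p\in[0,1]^n$ with $p_j=1/2$ on $F$, put

$$\delta^2V(p;\chi)=V(p+\chi/2)+V(p-\chi/2)-2V(p)\ \ge0 .$$

We call a pair of nonnegative numbers $(\Delta,\varepsilon)$ *admissible* if every set $F$ has a random colouring $\chi_F$ such that

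$$\mathbb E\,\delta^2V(p;\chi_F)\le\Delta+\varepsilon|F|\qquad\text{for all such }p. \tag{3.1}$$

The *discrepancy* of $V$ is

$$\Gamma=\inf\{\Delta+n\varepsilon^2:\ (\Delta,\varepsilon)\text{ admissible}\}. \tag{3.2}$$

It is unaffected by linear terms, so it does not depend on the cost vector $w$. After multiplication by an independent fair sign, $\chi_F$ is *symmetric*, i.e. distributed as $-\chi_F$. We always assume this, so that (3.1) reads

$$\mathbb E\,V(p+\chi_F/2)\le V(p)+\tfrac12(\Delta+\varepsilon|F|). \tag{3.3}$$

Our main result is the following.

**Theorem 3.1** *There is an absolute constant $C$ such that for every $n\ge2$ and every convex $V:[0,1]^n\to\mathbb R$*

$$\tau\le n^{C(1+\Gamma)}. \tag{3.4}$$

To apply it we need two familiar quantities. The *curvature* $\varepsilon(V)$ is the supremum of $\delta^2V(p;\chi)$ over colourings of single variables. For smooth $V$ it is at most $\frac14\max_j\sup\partial_j^2V$. The *hereditary discrepancy* of $A$ in a given norm is

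$$\operatorname{herdisc}(A)=\max_F\ \min_{\chi\text{ colouring of }F}\|A\chi\| .$$

**Lemma 3.2** *Every convex $V$ satisfies*

$$\Gamma\le n\,\varepsilon(V)^2. \tag{3.5}$$

*If $V(x)=h^Tx+R(Ax)$ with $R$ convex and $A$ of rank $m$, then also*

$$\Gamma\le2m\,\varepsilon(V). \tag{3.6}$$

*If moreover $R$ is $L$-Lipschitz in some norm, then in that norm*

$$\Gamma\le L\operatorname{herdisc}(A). \tag{3.7}$$

**Proof** Colour $F$ by independent fair signs, one variable at a time. Each step raises the expectation of $V$ by at most $\varepsilon(V)/2$. Hence $(0,\varepsilon(V))$ is admissible, which gives (3.5).

For (3.6) we use the argument of Beck and Fiala [8]. An extreme point $\xi$ of $\{\xi\in[-1,1]^F:A\xi=0\}$ has at most $m$ coordinates different from $\pm1$, and $V(p+\xi/2)+V(p-\xi/2)=2V(p)$. Round these coordinates independently to $\pm1$, preserving their means.

On a segment across the cube parallel to an axis, the chord of $V$ minus $V$ is concave and nonnegative. It is at most $\varepsilon(V)/2$ in the middle, hence at most $\varepsilon(V)$ everywhere. So the rounding raises the expectation of each of the two terms by at most $m\varepsilon(V)$.

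Finally, $\delta^2V(p;\chi)\le L\|A\chi\|$, which gives (3.7). □

The bound (3.7) applies to the last penalization in (2.2), with the maximum norm and $L=\gamma/c^2$. In that norm the hereditary discrepancy is

- at most $1$ for totally unimodular matrices [13],
- $O(\sqrt m)$ for $m$ rows with entries in $[-1,1]$ [22],
- $O(\sqrt{\ln(m+1)})$ for $m$ rows and columns of Euclidean length at most $1$ [6].

## 4 A midpoint inequality

Half the difference of two sign vectors vanishes where they agree. The next lemma couples two copies of a random sign vector in such a way that these zeros can be filled in by prescribed colourings, however they were chosen, with control of the entropy.

Related inequalities, for particular choices of midpoints, are the four functions theorem [1] and the Brunn–Minkowski inequality of Ollivier and Villani [20]. The bookkeeping in the third step of the proof is borrowed from channel polarization [5].

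Let $U$ be a finite set. For each $F\subset U$ let $\chi_F$ be a symmetric random colouring of $F$, and let $J$ be a uniformly random subset of $U$. These are taken independent of each other and of all other random variables.

**Lemma 4.1** *Let $s$ be a random vector in $\{-1,1\}^U$ and let $t_j\in\{1,\frac12,\frac14,\dots\}$ for $j\in U$. On an enlarged probability space we can write $s=e+d$, where $e,d\in\{-1,0,1\}^U$ have complementary supports, such that*

*(i) $(e,-d)$ has the same distribution as $(e,d)$;*

*(ii) if $F$ is the support of $e$, $\pi_j=\mathbb P(j\in F)$ and*

$$z=d+\chi_{F\cap J}+\chi_{F\setminus J}\in\{-1,1\}^U, \tag{4.1}$$

*then*

$$H(z)\ge H(s)+\sum_{j\in U}t_j\left(\frac{\pi_j}3-t_j\right). \tag{4.2}$$

**Proof** Write $t_j=2^{-k_j}$. All vectors are extended by zero to $U$.

*Construction.* We reveal $s$ in rounds $k=0,1,2,\dots$. At the start of round $k$ we have a history $\mathcal H_k$. It determines a set $U_k$ and the values of $s$ outside $U_k$. Let $r_k$ be the restriction of $s$ to $U_k$. Initially the history is empty and $U_0=U$. Round $k$ has two parts.

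(a) Reveal the restriction $e_k$ of $s$ to $F_k=\{j\in U_k:k_j=k\}$. Put $\mathcal G_k=(\mathcal H_k,e_k)$ and $\rho=r_k-e_k$.

(b) Draw $\rho'$ from the conditional distribution of $\rho$ given $\mathcal G_k$, conditionally independently of $\rho$. Put

$$d_{k+1}=\tfrac12(\rho-\rho'),\qquad r_{k+1}=\tfrac12(\rho+\rho'),\qquad\mathcal H_{k+1}=(\mathcal G_k,d_{k+1}).$$

The set $U_{k+1}$ is $U_k\setminus F_k$ with the support of $d_{k+1}$ removed.

We have $r_k=e_k+d_{k+1}+r_{k+1}$, and $U_k$ is empty for $k>\max k_j$. So $s=e+d$ with $e=\sum e_k$ and $d=\sum d_k$, and $F=\bigcup F_k$.

We claim that the distribution of $(\mathcal H_k,r_k)$ is invariant under a change of sign of any one of $d_1,\dots,d_k$. For $d_k$ this holds because $\rho$ and $\rho'$ are conditionally exchangeable. An invariance present at the start of a round is inherited by $(\mathcal G_k,\rho)$, hence by the conditional distribution from which $\rho'$ is drawn, hence by $(\mathcal H_{k+1},r_{k+1})$. The claim follows by induction, and it implies (i).

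*Entropy of the colouring.* Let $X_k$ be the restriction of $z$ to $F_0\cup\dots\cup F_k$. Condition on the complete history. The vectors $\chi_{F\setminus J}+\chi_{F\cap J}$ and $\chi_{F\setminus J}-\chi_{F\cap J}$ then have the same distribution. Their restrictions to $F_0\cup\dots\cup F_k$ together determine the intersection of $J$ with this set. By subadditivity, and since conditioning reduces entropy,

$$H(X_k\mid\mathcal G_k)\ge\frac{\ln2}2\sum_{j:\,k_j\le k}\pi_j\ge\frac13\sum_{j:\,k_j\le k}\pi_j . \tag{4.3}$$

*Entropy of the revealed values.* Fix $j$. For $k\le k_j$ let $\alpha_k^\pm$ and $\beta_k^\pm$ be the probabilities that $(r_k)_j=\pm1$, given $\mathcal H_k$ and $\mathcal G_k$ respectively. Then $\mathbb E(\beta_k^\pm\mid\mathcal H_k)=\alpha_k^\pm$. For $k<k_j$ we also have $\mathbb E(\alpha_{k+1}^\pm\mid\mathcal G_k)=(\beta_k^\pm)^2$. Two applications of the Cauchy–Schwarz inequality give

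$$\mathbb E\sqrt{\alpha_{k+1}^+\alpha_{k+1}^-}\le\mathbb E\,\beta_k^+\beta_k^-\le\tfrac12\,\mathbb E\sqrt{\beta_k^+\beta_k^-}\le\tfrac12\,\mathbb E\sqrt{\alpha_k^+\alpha_k^-}.$$

Thus $\mathbb E\sqrt{\alpha_k^+\alpha_k^-}\le2^{-k-1}$. By Jensen's inequality, a sign with probabilities $\alpha^\pm$ has entropy at most $2\ln(\sqrt{\alpha^+}+\sqrt{\alpha^-})\le2\sqrt{\alpha^+\alpha^-}$. Consequently

$$H(e_k\mid\mathcal H_k)\le2^{-k}\,|\{j:k_j=k\}|. \tag{4.4}$$

*Comparison.* The pair $(\rho,\rho')$ is equivalent to $(d_{k+1},r_{k+1})$, so

$$2H(s\mid\mathcal G_k)=H(d_{k+1}\mid\mathcal G_k)+H(s\mid\mathcal H_{k+1}). \tag{4.5}$$

Put $z'=z-2d_{k+1}$. Changing the sign of $d_{k+1}$ affects neither $\mathcal G_k$ nor $F$. By the invariance proved above, $z$ and $z'$ therefore have the same distribution given $\mathcal G_k$. Given $\mathcal G_k$, each of them determines $X_k$. Submodularity of entropy yields

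$$\begin{aligned}2H(z\mid\mathcal G_k)&\ge H(X_k\mid\mathcal G_k)+H(z,z'\mid\mathcal G_k)\\&=H(X_k\mid\mathcal G_k)+H(d_{k+1}\mid\mathcal G_k)+H(z\mid\mathcal H_{k+1}).\end{aligned} \tag{4.6}$$

Let $\Lambda_k=H(z\mid\mathcal H_k)-H(s\mid\mathcal H_k)$. We have $H(z\mid\mathcal H_k)\ge H(z\mid\mathcal G_k)$ and $H(s\mid\mathcal H_k)=H(e_k\mid\mathcal H_k)+H(s\mid\mathcal G_k)$. Subtracting (4.5) from (4.6), we obtain

$$\Lambda_k\ge\tfrac12H(X_k\mid\mathcal G_k)-H(e_k\mid\mathcal H_k)+\tfrac12\Lambda_{k+1}.$$

The $\Lambda_k$ are bounded. Iterating and inserting (4.3) and (4.4), we find

$$H(z)-H(s)=\Lambda_0\ge\frac13\sum_j\pi_j\sum_{k\ge k_j}2^{-k-1}-\sum_j4^{-k_j},$$

which is (4.2). □

## 5 Equilibrium statistics

Let $p\in\{0,\frac12,1\}^n$ and $U=\{j:p_j=1/2\}$. The pairs of configurations with midpoint $p$ are $p\pm s/2$, where $s$ is a colouring of $U$. Put

$$\Phi(s)=V(p+s/2)+V(p-s/2), \tag{5.1}$$

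and let $\nu_p$ be the distribution on $\{-1,1\}^U$ proportional to $e^{-\Phi}$. The function $\Phi$ is even and convex on $[-1,1]^U$.

**Lemma 5.1** *For all $u\in\mathbb R^U$*

$$\ln\mathbb E_{\nu_p}e^{u^Ts}\le72\,(\Gamma+|u|^2). \tag{5.2}$$

**Proof** Take an admissible pair $(\Delta,\varepsilon)$ with its colourings. We may assume $\varepsilon>0$. Put $Z(u)=\sum_se^{u^Ts-\Phi(s)}$, and let $s$ be distributed proportionally to the terms of this sum. Apply lemma 4.1, with numbers $t_j$ to be chosen below. By the Gibbs variational principle,

$$\ln Z(u)=H(s)+u^T\mathbb Es-\mathbb E\Phi(s),\qquad\ln Z(0)\ge H(z)-\mathbb E\Phi(z). \tag{5.3}$$

Convexity and evenness give $\Phi(d)\le\frac12\Phi(e+d)+\frac12\Phi(e-d)$. Hence $\mathbb E\Phi(d)\le\mathbb E\Phi(s)$, by (i). Now apply (3.3) to both terms of (5.1), first for $F\cap J$ and then for $F\setminus J$. This gives

$$\mathbb E\Phi(z)\le\mathbb E\Phi(s)+2\Delta+\varepsilon\sum_j\pi_j . \tag{5.4}$$

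By (i) we also have $|\mathbb Es_j|=|\mathbb Ee_j|\le\pi_j$. With $a_j=|u_j|+\varepsilon$, the relations (4.2), (5.3) and (5.4) imply

$$\ln\frac{Z(u)}{Z(0)}\le2\Delta+\sum_j\left[\left(a_j-\frac{t_j}3\right)\pi_j+t_j^2\right].$$

If $a_j\le1/3$, choose $t_j\in[3a_j,6a_j)$. The bracket is then at most $36a_j^2$. Otherwise choose $t_j=1$, and the bracket is at most $a_j+1\le12a_j^2$. The total is at most $2\Delta+72n\varepsilon^2+72|u|^2$. Taking the infimum over admissible pairs proves (5.2). □

**Lemma 5.2** *Let $\lambda=288(1+72\Gamma)$. Under $q$, and under $q$ conditioned on any face,*

$$\operatorname{Var}(u^Tx)\le\lambda\sum_ju_j^2\operatorname{Var}(x_j)\qquad\text{for all }u\in\mathbb R^n. \tag{5.5}$$

**Proof** First let $u\in\mathbb R^U$ be a unit vector and put $\sigma^2=\mathbb E_{\nu_p}(u^Ts)^2$. The function $v\mapsto\cosh(\theta\sqrt v)$ is convex, so (5.2) gives

$$\tfrac12e^{\theta\sigma}\le\mathbb E_{\nu_p}\cosh(\theta u^Ts)\le e^{72\Gamma+72\theta^2}.$$

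The choice $\theta=\sigma/144$ shows that $\sigma^2\le\lambda$.

Now let $x,x'$ be independent samples from the distribution in question. Given their midpoint $p$, the difference $x-x'$ has distribution $\nu_p$. Therefore

$$2\operatorname{Var}(u^Tx)=\mathbb E\,(u^T(x-x'))^2\le\lambda\sum_ju_j^2\,\mathbb P(x_j\ne x'_j)=2\lambda\sum_ju_j^2\operatorname{Var}(x_j).\qquad\square$$

In particular, the variance of the cost $f$ exceeds its value for independent variables with the same means by a factor of at most $\lambda$.

## 6 The length of the Markov chains

Property (5.5) is known as spectral independence. The passage from it to large faces is the standard local-to-global argument of [3], [9], which we include for completeness. Small faces are handled by the following lemma.

**Lemma 6.1** *Let $(\Delta,\varepsilon)$ be admissible, $k\ge1$ and $g=\Delta+\varepsilon k/2$. Two configurations $x,x'$ at Hamming distance at most $k$ are joined by a shortest path on which*

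$$V\le\max(V(x),V(x'))+B,\qquad B=2g\,(1+6\ln k). \tag{6.1}$$

**Proof** Suppose the distance is $\ell\ge2$. Let $p$ be the midpoint and $s=x-x'$. Split the support of $s$ into sets $U_1,U_2$ of sizes $\lceil\ell/2\rceil$ and $\lfloor\ell/2\rfloor$. Put $\chi=\chi_{U_1}+\chi_{U_2}$, with independent terms. By (3.3), $\mathbb E\,\delta^2V(p;\chi)\le2g$.

The event $(s^T\chi_{U_1})(s^T\chi_{U_2})\le0$ has probability at least $1/2$. Since $\delta^2V\ge0$, this event contains an outcome with $\delta^2V(p;\chi)\le4g$. For that outcome, one of the configurations $p\pm\chi/2$ satisfies

$$V\le V(p)+2g\le\max(V(x),V(x'))+2g .$$

It lies on a shortest path from $x$ to $x'$. Since $|s^T\chi|\le\lceil\ell/2\rceil$, its distances to $x$ and $x'$ are at most $5\ell/6$. Repeat the construction on both parts. After at most $1+6\ln k$ levels all distances equal one. □

**Proof of theorem 3.1** Consider $q$ conditioned on a face with $\ell$ free variables. Put $u_j=\operatorname{Cov}(\varphi,x_j)/\operatorname{Var}(x_j)$ for free $j$, and $u_j=0$ otherwise. Then

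$$\Sigma:=\sum_{j\text{ free}}\operatorname{Var}\mathbb E(\varphi\mid x_j)=\sum_ju_j^2\operatorname{Var}(x_j)=\operatorname{Cov}(\varphi,u^Tx).$$

By (5.5) and the Cauchy–Schwarz inequality, $\Sigma\le\lambda\operatorname{Var}\varphi$. Hence conditioning on a uniformly chosen free variable retains on average a fraction at least $1-\lambda/\ell$ of the variance. For $\ell\ge2\lambda$ this fraction is at least $e^{-2\lambda/\ell}$.

Let $k=\min(n,\lceil2\lambda\rceil)$. Conditioning successively until $k$ variables remain, we obtain

$$\operatorname{Var}_q\varphi\le n^{2\lambda}\,\mathbb E\operatorname{Var}_q(\varphi\mid x_j,\ j\notin I), \tag{6.2}$$

where $I$ is a uniformly random set of $k$ indices.

Let $q'$ be the conditional distribution on a face of dimension $k$. For each pair $x,x'$ in the face take the path of lemma 6.1. It stays in the face, has at most $k$ edges, and each of its vertices $v$ satisfies $q'(x)q'(x')\le e^Bq'(v)$. There are $4^k$ pairs. The Cauchy–Schwarz inequality along the paths gives

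$$\operatorname{Var}_{q'}\varphi\le k\,4^ke^B\sum_{\{v,v'\}}\min(q'(v),q'(v'))\,(\varphi(v)-\varphi(v'))^2, \tag{6.3}$$

where the sum is over the edges of the face. For fixed $I$ the faces partition the cube. Thus (6.2) and (6.3) yield

$$\tau\le2n\cdot n^{2\lambda}\,k\,4^ke^B .$$

Choose the admissible pair with $\Delta+n\varepsilon^2\le\Gamma+1$. Since $k\le n$, we have $\varepsilon k\le(n\varepsilon^2+k)/2$. So $\lambda$, $k$ and $g$ are all $O(1+\Gamma)$, and $B=O((1+\Gamma)\ln n)$. This proves (3.4). □

## 7 Feasible solutions

A penalty is useful only if feasible configurations occur at equilibrium with reasonable probability. Assume $\mathcal S\ne\emptyset$. Let $D>0$ be an upper bound for $\operatorname{herdisc}(A)$ in the maximum norm, and define

$$N(t)=\sum_{x:\ y_{max}(x)\le t}e^{-f(x)/c},\qquad t\in\mathbb R. \tag{7.1}$$

Thus $N(0)$ is the total weight of $\mathcal S$. Up to a shift by $D$, the function $N$ is log-concave.

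**Lemma 7.1** *For all real $t,t'$*

$$N(t)N(t')\le N\!\left(\frac{t+t'}2+D\right)^2. \tag{7.2}$$

**Proof** Both sides are sums over pairs of configurations, and the weight of a pair depends only on its midpoint $p$. Fix $p$. Let $Q$ and $Q'$ be the sets of colourings $s$ for which $(p+s/2,\,p-s/2)$ occurs on the left and on the right, respectively. It suffices to prove $|Q|\le|Q'|$, and we may assume $Q\ne\emptyset$.

Apply lemma 4.1 to a uniformly random $s\in Q$, using colourings with $\|A\chi_F\|_\infty\le D$. Both $e+d$ and $e-d$ lie in $Q$. The point $p\pm d/2$ is the average of $p+(e\pm d)/2$ and $p-(e\mp d)/2$. By convexity, $y_{max}(p\pm d/2)\le(t+t')/2$.

Since $\|A(z-d)\|_\infty\le2D$, it follows that $z\in Q'$. Hence $\ln|Q'|\ge\ln|Q|-\sum t_j^2$ by (4.2). Now let all $t_j$ tend to zero. □

**Theorem 7.2** *Let $\kappa\ge\ln(N(3D)/N(0))$ and*

$$V=\frac fc+\theta\,y_{max}^+,\qquad\theta=\frac{4(1+\kappa)}D. \tag{7.3}$$

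*Then*

$$\tau\le n^{5C(1+\kappa)}\qquad\text{and}\qquad q(\mathcal S)\ge\tfrac12e^{-\kappa}. \tag{7.4}$$

*If some configuration has slack at least $T>0$ in every constraint, one may take*

$$\kappa=\frac{10D}T\,\ln\frac{N(\infty)}{N(-T)}. \tag{7.5}$$

**Proof** The bound on $\tau$ follows from (3.4) and (3.7).

Put $G(t)=\ln(N(t)/N(0))$. By (7.2), $G(2t)\le2G(t+D)$. Induction gives $G((2^k+2)D)\le2^k\kappa$ for $k\ge0$. By monotonicity, $G(t)\le\kappa(1+2t/D)$ for $t\ge0$. Therefore

$$\frac1{q(\mathcal S)}=\int_0^\infty\theta e^{-\theta t+G(t)}\,dt\le2e^\kappa .$$

For (7.5) put $\psi(a)=G(3D)-G(3D-a)$, with values in $[0,\infty]$ for $a\ge0$. By (7.2), $\psi(a)\le\frac12\psi(2a+2D)$. Iterating from $a=3D$, we find

$$G(3D)\le2^{-k}\left[G(3D)-G(-5(2^k-1)D)\right].$$

Take the largest $k\ge0$ with $5(2^k-1)D\le T$. Then $2^{-k}<10D/T$, and the bracket is at most $\ln(N(\infty)/N(-T))$. □

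Conditioned on $\mathcal S$, the distribution $q$ is exactly the equilibrium distribution of the original problem. One therefore runs the chain and repeats the run if the outcome is infeasible.

For $f=0$ we may take $\kappa=7nD/T$. Also $\max V-\min V\le4(1+\kappa)n$, because no entry of $A$ exceeds $D$ in absolute value. By (2.4), a feasible solution within distance $\delta$ of uniform is obtained in an expected number of

$$n^{O(1+nD/T)}\ln(2/\delta) \tag{7.6}$$

transitions.

If the slack $T$ is a fixed fraction of $n$, this is polynomial for every totally unimodular system, whatever its number of rows. Under the same assumption it is $n^{O(\sqrt m)}$ for $m$ constraints with coefficients in $[-1,1]$. For comparison, dynamic programming for $m$ knapsack constraints takes time $n^{O(m)}$ [10]; it needs no slack, but requires nonnegative coefficients.

## 8 Lower bounds

By lemma 3.2, rank $m$ and curvature $\varepsilon$ imply

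$$\tau\le n^{O(1+\min(m\varepsilon,\,n\varepsilon^2))}.$$

In particular, for rank at most $n^\alpha$ and curvature at most $n^{-\beta}$, the relaxation time is polynomial whenever $\beta\ge\min(\alpha,\frac12)$. Neither statement can be much improved. In the examples below the cost is zero, $c=1$, and $V$ is a weighted sum of violations.

**Theorem 8.1** *(i) For all $n\ge2$, $m\ge1$ and $0<\varepsilon\le1$ there is a feasible program of rank at most $m$, with such a penalization of curvature at most $\varepsilon$, for which*

$$\tau\ge\frac1{3n}\exp\left(\frac{\min(m\varepsilon,n\varepsilon^2)}{800}\right). \tag{8.1}$$

*(ii) Fix $0<\alpha\le1$ and $0<\beta<\min(\alpha,\frac12)$. Unless NP = RP, no randomized polynomial time algorithm samples within total variation distance $1/4$ of $q$ for all feasible programs of rank at most $n^\alpha$ with such a penalization of curvature at most $n^{-\beta}$.*

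**Proof** Writing $\{y\}$ for the fractional part, put

$$R(y)=\varepsilon|y|+2\varepsilon\sum_{l\ge1}(|y|-l)^+=\varepsilon\left(y^2+\{y\}(1-\{y\})\right).$$

On a bounded range this is a weighted sum of violations of the constraints $-l\le y\le l$, $l=0,1,\dots$. Its slope jumps by $2\varepsilon$ at each integer. Hence $R(y+a/2)+R(y-a/2)-2R(y)\le\varepsilon a$ for $0\le a\le1$.

Let $r\ge1$ and $M\ge2$ be integers. A *block* consists of $r$ groups of $2M$ variables, with sums $M+k_1,\dots,M+k_r$, and one group of $2rM$ variables, with sum $rM+rt$. Its energy is $\sum_iR(k_i-t)$. A block has $4rM$ variables, rank $r$ and curvature at most $\varepsilon$.

Let $B_k=4^{-M}\binom{2M}{M+k}$, and let $P(t)$ be the probability of the value $t$ under the uniform distribution. Summing over the first $r$ groups, we find that the weight of $t$ is proportional to

$$W(t)=P(t)\,e^{-\varepsilon r\{t\}(1-\{t\})}\left(\frac{g(t)}{g(0)}\right)^r,\qquad g(t)=\sum_kB_ke^{-\varepsilon(k-t)^2}.$$

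For a centred normal variable $\xi$ of variance $2\varepsilon$ we have $g(t)=\mathbb E[\cos^{2M}(\xi/2)\cos\xi t]\le g(0)$. Thus

$$W(t)\le P(t)\,e^{-\varepsilon r\{t\}(1-\{t\})}. \tag{8.2}$$

For $|k|\le M$,

$$\frac{B_{k+1}+B_{k-1}}{2B_k}=\frac{2M+1}2\left(\frac1{M+k+1}+\frac1{M-k+1}\right)-1\ge\frac M{M+1}.$$

So $g(1)=\frac12(g(1)+g(-1))\ge e^{-1/M}g(0)$. Moreover $P(0)\ge1/(2rM+1)$, and

$$\frac{P(0)}{P(1)}=\prod_{l=1}^r\left(1+\frac{2l-1}{rM-l+1}\right)\le e^{2r/M}.$$

Hence

$$\min(W(0),W(1))\ge\frac{e^{-3r/M}}{2rM+1}. \tag{8.3}$$

To prove (i), let $M=\lceil24/\varepsilon\rceil$, and let $r$ be the largest even integer not exceeding $\min(m,n\varepsilon/100)$. If $r=0$, the right side of (8.1) is less than $1\le\tau$, and any instance with $V=0$ will do. Otherwise take one block, and add variables that do not occur in $V$ to bring their number to $n$.

Insert the indicator of $\{t\le1/2\}$ into (2.3). Every edge leaving this set starts at $t=1/2$. So (8.2) and (8.3) give

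$$\tau\ge\frac{\min(W(0),W(1))}{2W(1/2)}\ge\frac{e^{\varepsilon r/8}}{2n}.$$

Since $\varepsilon r\ge\min(m\varepsilon,n\varepsilon^2)/100-2$, this implies (8.1).

For (ii) we reduce from exact cover by triples, which is NP-complete when each element lies in at most three triples [12, problem SP2]. Suppose there are $N$ triples, with $N$ large. For a fixed positive integer $K$ put

$$\varepsilon=N^{-K},\qquad r=N^{K+2},\qquad M=60N^{K+1}.$$

Take one block for each triple $u$, with variable $t_u$. To the block energies add

$$\varepsilon r\sum_{\text{elements }i}\Big|\sum_{u\ni i}t_u-1\Big|+\varepsilon r\sum_u(-t_u)^+ . \tag{8.4}$$

There are $240N^{2K+4}$ variables, the rank is at most $2N^{K+3}$, and the curvature is at most $5\varepsilon$.

Put $a=\min(\alpha,\frac12)$ and add unused variables until $n=\lceil(16N^{K+3})^{1/a}\rceil$. Choose $K$ with $K>(K+3)\beta/a$. Then the rank is at most $n^\alpha$ and, for large $N$, the curvature is at most $n^{-\beta}$. All data have polynomial size.

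Suppose that an exact cover exists. Then the program is feasible. By (8.3), the vector $(t_u)$ describing the cover has weight at least $e^{-N^2/20}(2rM+1)^{-N}$.

Call a vector $(t_u)$ *good* if every $t_u$ is within $1/8$ of a nonnegative integer and every absolute value in (8.4) is at most $1/2$. Rounding a good vector gives an exact cover. By (8.2) and (8.4), all other vectors together have weight at most $e^{-\varepsilon r/10}=e^{-N^2/10}$. So a sample from $q$ is good with probability $1-o(1)$.

A sampler as in (ii), stopped at its time bound and followed by a check of the rounded vector, would therefore place exact cover in RP. □

## 9 Concluding remarks

Consider a penalization $\overline f_c=f+\gamma P/c$, where $P$ is a convex function of $Ax$ and $A$ has rank $m$. Then $\varepsilon(V)=\gamma\,\varepsilon(P)/c^2$. By lemma 3.2 we have $\Gamma\le2$ for all

$$c\ge c^*=\left(\gamma\,\varepsilon(P)\min(m,\sqrt n)\right)^{1/2}. \tag{9.1}$$

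This gives an answer to the question of the initial value raised at the end of [21]. For polynomially bounded data, a chain of polynomial length reaches equilibrium at $c^*$ from any configuration, so no earlier cooling is needed to keep the running time polynomial. Below $c^*$, the chain lengths given by (2.4) and (3.4) suffice for equilibrium at each stage. Theorem 8.1 shows that, for general convex penalties, no cooling schedule of polynomial length can lower (9.1) by a power of $n$, unless NP = RP.

Our upper bounds grow without limit as $c\downarrow0$, as is to be expected for NP-hard programs. The constant $C$ is large and we have not tried to reduce it. For the quadratic energies covered by [11] and [17], those papers give much better exponents. Our lower bounds use piecewise linear penalties and leave room for better behaviour of particular smooth ones.

A factor $\ln n$ separates the exponents in (3.4) and (8.1), and we do not know whether it can be removed. Finally, the overlap penalty of the macro placement problem in [21] is not convex in the positions of the rectangles, and our results do not apply to it in that form.
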